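# Shrink and Fold: An Elementary Proof of Universality for Augmented Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Dinh and Courville showed that augmented normalizing flows with additive couplings can bring a sufficiently regular zero-padded density arbitrarily close to a zero-padded Gaussian. We give a short, self-contained proof that needs neither a differential equation nor an invertible transport map. It uses one encoder and one decoder, each approximating an explicit function of a single real variable. The regularity assumption disappears, and the same sequence of flows works for every density.

## 1. Introduction

An augmented normalizing flow (ANF) attaches an auxiliary variable $e$ to a data point $x$ and updates each in turn as a function of the other. The main theorem of Huang et al. (2020) says that additive updates, started from $e=0$, can make $x$ asymptotically Gaussian while $e$ tends to $0$. Two routes to this result are known:

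(i) Huang et al. take a Hamiltonian ODE known to converge to the Gaussian, discretize it, and control the error across a growing number of layers.

(ii) Koehler et al. (2021), whose proof is the simplest we know of, take an invertible transport map from Brenier's theorem and implement it with three couplings.

Both routes begin with a substantial theorem that supplies a transport adapted to the data. We show that this step can be dropped. Since $e$ has to vanish only in the limit, it can hold a very small copy of the input. The decoder can then overwrite $x$ with a function of $x$ that need not be invertible. Once invertibility is no longer required, there is an explicit choice: fold space many times onto the unit cube, which makes any density nearly uniform, and apply the Gaussian quantile function.

**Contributions.** We prove the theorem for every probability density on $\mathbb R^d$, with the original architecture and mode of convergence. The flows have only two nontrivial couplings and do not depend on the density. The only outside facts used are the density of step functions in $L^1$ and the characterization of convergence in distribution by bounded Lipschitz test functions.

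## 2. Background

Throughout, $p$ is the standard Gaussian law on $\mathbb R^d$ and $\|\cdot\|$ is the maximum norm. A function $\mathbb R\to\mathbb R$ acts on vectors coordinate by coordinate.

**1. Additive ANFs.** A flow of depth $N$ is specified by a step size $\epsilon>0$ and networks $m_n^{\rm enc},m_n^{\rm dec}:\mathbb R^d\to\mathbb R^d$ for $1\le n\le N$. It maps $(x_0,e_0)$ to $(x_N,e_N)$ by

$$
\begin{aligned}
e_1&=e_0+m_1^{\rm enc}(x_0),\\
x_{n+1}&=x_n+2\epsilon\, m_{n+1}^{\rm dec}(e_{n+1}) &&(n\ge0),\\
e_{n+1}&=e_n+2\epsilon\, m_{n+1}^{\rm enc}(x_n) &&(n\ge1).
\end{aligned}\tag{1}
$$

Theorem 1 of Huang et al. states that for each $q$ in a family $\mathcal Q$, some sequence of such flows takes $(x_0,e_0)\sim q\otimes\delta_0$ to outputs that converge in distribution to $p\otimes\delta_0$. There, as here, each member of the sequence has its own networks and step size.

The family $\mathcal Q$ is defined by smoothness conditions on the densities $q_t$ along their ODE, where $q_0=q$. We use only that $q$ is a density. (As printed, their conditions require $e\mapsto 2e/t^3$ to be Lipschitz uniformly in $t>0$, which is impossible. We do not exploit this, and our result applies however the conditions are repaired.)

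**2. Networks.** We allow any class of networks with the following property.

> **(U)** The networks are continuous and include the zero map. Every continuous function $\mathbb R\to\mathbb R$, acting coordinatewise, can be approximated by networks uniformly on any given cube in $\mathbb R^d$.

This is the one-variable case of the universal approximation property on which both earlier proofs rely. Appendix A checks it directly for ReLU and sigmoidal networks.

## 3. Folding Maps

Let $\Lambda(t)=\operatorname{dist}(t,2\mathbb Z)$ be the triangle wave. It is continuous, and it maps each interval $[j,j+1]$ with $j\in\mathbb Z$ isometrically onto $[0,1]$. Let $\Psi$ be the standard normal distribution function, and clip its inverse:

$$
h_N(u)=\max\{-N,\min\{N,\Psi^{-1}(u)\}\},\qquad h_N(0)=-N,\quad h_N(1)=N.
$$

Then $h_N$ is continuous on $[0,1]$. The $N$th *folding map* is the continuous function

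$$
T_N(t)=h_N\big(\Lambda(2^Nt)\big).\tag{2}
$$

It sends the uniform law on each dyadic cube of side $2^{-N}$ to one and the same clipped Gaussian. The way the data's mass is divided among these cubes therefore has no effect.

## 4. ANFs as Approximate Folding Maps and Universality

Fix a continuous function $T$ and a small $\delta>0$. Let the encoder add $\delta x$ to $e$, and let the decoder add $T(e/\delta)-e/\delta$ to $x$. Then

$$
(x,0)\ \longmapsto\ (x,\delta x)\ \longmapsto\ (T(x),\delta x).\tag{3}
$$

Both couplings are bijections of $\mathbb R^{2d}$, whether or not $T$ is injective. Taking $T=T_N$ and letting $\delta$ shrink leads to the following theorem, proved in Appendix B.

**Theorem 1.** *Assume (U), and let $\epsilon_1,\epsilon_2,\ldots$ be any positive numbers. There is a sequence of flows of the form (1), the $N$th having depth $N$ and step size $\epsilon_N$, with the following property. For every probability density $q$ on $\mathbb R^d$, if $(x_0,e_0)\sim q\otimes\delta_0$, then $(x_N,e_N)$ converges in distribution to $p\otimes\delta_0$.*

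Restricting to $q\in\mathcal Q$ gives the theorem of Huang et al.

## 5. Related Work

The closest argument is that of Koehler et al. (2021, Section 4). Given a Brenier map $\varphi$, they use

$$
(x,0)\mapsto(x,\varphi(x))\mapsto(\varphi(x),\varphi(x))\mapsto(\varphi(x),0),
$$

whose middle step requires $\varphi^{-1}$. They state their zero-padding theorem in Wasserstein distance, from the Gaussian to the data, for smooth $\varphi$. For other targets they appeal to regularity theory or smoothing. One could substitute another transport for Brenier's, but the scheme would still need an invertible map built from $q$, together with approximations of that map and its inverse. Equations (2) and (3) remove these steps (Table 1).

| | Huang et al. | Koehler et al. | This paper |
|---|---|---|---|
| Source of the map | convergence theorem for an ODE | Brenier's theorem | formula (2) |
| Nontrivial couplings | unbounded | 3 | 2 |
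| Functions approximated | $d$ variables | $d$ variables | one variable |
| Flow depends on $q$ | yes | yes | no |

*Table 1. Ingredients of the three proofs.*

Both halves of our argument have precedents. The fact that fine periodic wrapping makes any density nearly uniform is Poincaré's method of arbitrary functions (Poincaré, 1912; see Engel, 1992). Proposition 1 below is a version of that classical fact. Bailey and Telgarsky (2018) use tent maps and the Gaussian quantile function in generative networks, and Perekrestenko et al. (2020) develop the tent-map construction further. Storing information at a small scale for a later coupling to read appears in the unpadded construction of Koehler et al., which uses affine couplings and a transport map. Our contribution is to combine these ideas into a proof that needs no transport adapted to the data.

Other universality results concern different settings. Zhang et al. (2020) treat zero-padded neural ODEs and residual networks, and Teshima et al. (2020) treat affine couplings combined with invertible linear layers. Lee et al. (2021) obtain well-conditioned flows for log-concave densities with Gaussian padding. Draxler et al. (2024) show that a family of flows can be universal in Wasserstein distance without being universal in KL divergence.

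## 6. Conclusion

The universality theorem for additive ANFs follows from shrinking the input into the auxiliary variable and folding it back. The proof also clarifies the theorem's scope. Because one sequence of flows serves all densities, convergence in distribution to the prior does not by itself imply that the inverse flow generates the data. The original statement makes no claim about the inverse flow, conditioning or network size, and neither does ours.

## A. Network Details

For completeness, we recall the standard verification of (U) for networks with one hidden layer. Zero output weights and biases give the zero map. By running $d$ copies in parallel, it suffices to approximate a continuous scalar function $f$ on $[-R,R]$. Take knots $-R=t_0<\dots<t_k=R$ with spacing $s$, and let $\omega$ be the modulus of continuity of $f$ on this interval.

**ReLU networks.** The piecewise linear interpolant of $f$ is within $\omega(s)$ of $f$. It has the form $f(t_0)+\sum_j c_j\max\{t-t_j,0\}$, so it is a network.

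**Sigmoidal networks.** Let $\sigma$ be continuous with limits $0$ at $-\infty$ and $1$ at $+\infty$, as in Cybenko (1989). The staircase

$$
f(t_0)+\sum_{j=1}^k\big(f(t_j)-f(t_{j-1})\big)\mathbf 1\{t\ge t_j\}
$$

is within $\omega(s)$ of $f$. Replace each indicator by $\sigma(\lambda(t-t_j))$. At most one knot lies at distance less than $s/2$ from $t$, and its term changes by at most $(1+\sup|\sigma|)\,\omega(s)$. The total change in the other terms tends to $0$ uniformly in $t$ as $\lambda\to\infty$. Choose $s$ small and then $\lambda$ large.

## B. Proofs

We begin with the effect of folding on a density.

**Proposition 1.** *If $x$ has a density $q$ on $\mathbb R^d$, then the law of $T_N(x)$ converges to $p$ in total variation.*

*Proof.* Call $2^{-N}(k+[0,1)^d)$, with $k\in\mathbb Z^d$, a cube of level $N$. If $z$ is uniform on such a cube, then $\Lambda(2^Nz)$ is uniform on $[0,1]^d$. Hence $T_N(z)$ has the law $p_N$ of a standard Gaussian vector with coordinates clipped to $[-N,N]$. Taking mixtures, $T_N$ sends every probability density that is constant on each cube of level $N$ to $p_N$.

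Fix $\eta>0$. Dyadic step functions are dense in $L^1$. After taking the positive part and normalizing, we obtain a probability density $r$ that is constant on each cube of some level $M$ and satisfies $\int|q-r|\le\eta$. For $N\ge M$, it is also constant on each cube of level $N$. So for every Borel set $A$,

$$
\begin{aligned}
\big|\mathbb P(T_N(x)\in A)-p(A)\big|
&\le\Big|\int_{T_N^{-1}(A)}(q-r)\Big|+|p_N(A)-p(A)|\\
&\le\eta+p\big(\mathbb R^d\setminus[-N,N]^d\big).
\end{aligned}
$$

Let $N\to\infty$ and then $\eta\to0$. ∎

Next we realize (3) with networks, choosing the decoder before the encoder.

**Proposition 2.** *Assume (U). Let $T:\mathbb R\to\mathbb R$ be continuous and let $R,\eta,\epsilon>0$. There are networks $a$ and $b$ such that, whenever $\|x\|\le R$,*

$$
\|a(x)\|\le2\eta\qquad\text{and}\qquad\|x+2\epsilon\, b(a(x))-T(x)\|\le2\eta .
$$

*Proof.* Put $\delta=\eta/R$. By (U), choose $b$ so that $2\epsilon\,b(e)$ is within $\eta$ of $T(e/\delta)-e/\delta$ for $\|e\|\le\eta$. Substituting $e=\delta x$ gives

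$$
\|x+2\epsilon\, b(\delta x)-T(x)\|\le\eta\qquad(\|x\|\le R).\tag{4}
$$

On the cube $\|e\|\le2\eta$, the map $2\epsilon\,b$ is uniformly continuous. Pick $\rho\in(0,\eta]$ so that it varies by at most $\eta$ between points of this cube at distance at most $\rho$. By (U), choose $a$ with $\|a(x)-\delta x\|\le\rho$ for $\|x\|\le R$. For these $x$ we have $\|a(x)\|\le2\eta$, and replacing $\delta x$ by $a(x)$ in (4) adds at most $\eta$ to the error. ∎

The two propositions give the theorem.

**Theorem 1 (restated).** *Under (U), for any step sizes $\epsilon_N>0$, there is one sequence of flows (1), of depths $N=1,2,\ldots$, such that $(x_N,e_N)$ converges in distribution to $p\otimes\delta_0$ whenever $x_0$ has a density and $e_0=0$.*

*Proof.* Apply Proposition 2 with $T=T_N$, $R=N$, $\eta=1/N$ and $\epsilon=\epsilon_N$. In the $N$th flow, set $m_1^{\rm enc}=a$ and $m_1^{\rm dec}=b$, and let all other networks be zero. None of these choices involves the law of $x_0$. We have $(x_N,e_N)=(x_1,e_1)$, so

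$$
\|(x_N,e_N)-(T_N(x_0),0)\|\le 2/N\qquad\text{whenever }\|x_0\|\le N.
$$

For any bounded Lipschitz function $f$ on $\mathbb R^{2d}$, it follows that

$$
\big|\mathbb E f(x_N,e_N)-\mathbb E f(T_N(x_0),0)\big|
\le\frac{2\operatorname{Lip}(f)}{N}+2\sup|f|\;\mathbb P(\|x_0\|>N)\longrightarrow0 .
$$

By Proposition 1, $\mathbb E f(T_N(x_0),0)\to\int f(y,0)\,p(dy)$. Thus $\mathbb E f(x_N,e_N)\to\int f\,d(p\otimes\delta_0)$ for every bounded Lipschitz $f$, which is convergence in distribution. ∎
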